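# Wide and Sparse Beats Narrow and Dense: A Separation in Training Time at Equal Numbers of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse networks built without data appear to work better when they are wide, even if the number of parameters is held fixed. We prove such an advantage for deep nonlinear networks trained by gradient descent. Our networks have depth $L$, a smooth leaky activation scaled to the depth, and variance-preserving Gaussian initialization. We first show that, whatever the mask, training stalls for a time exponential in the sum of the reciprocal layer widths. We then show that a network formed by random walks, as in PHEW, needs only constant average fan-in and width $O(L)$ to follow the training and test predictions of the infinitely wide dense network. It learns with $O(L^2)$ weights in a number of steps that does not depend on $L$. No mask can save more than a logarithmic factor in weights. Every fully-connected network of the same size needs $e^{\Omega(\sqrt L)}$ steps, and fully-connected networks become efficient only at about $L^3$ weights.

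## 1. Introduction

Pruning at initialization selects a sparse network before any training. SynFlow (Tanaka et al., 2020) and SynFlow-L2 (Gebhart et al., 2021) do so without data. The latter seeks a large *path kernel trace*, a proxy for the speed of convergence.

Patil and Dovrolis (2021) observed that these methods spend their budget on a few densely connected units. Their method, PHEW, keeps the connections visited by random input-output walks. The resulting layers are wide and sparse, and the networks are more accurate. Their explanation is that width matters even at a fixed number of parameters. The experiments of Golubeva et al. (2021) and Frankle et al. (2021) support this view.

Existing theory does not establish it. The kernels of sparse networks have been compared with those of dense networks at initialization or at infinite width (Golubeva et al., 2021; Yang and Wang, 2023; Pham et al., 2026). Sparse input layers are known to help on tasks aligned with the coordinate axes (Warmuth et al., 2021; Edelman et al., 2023), which is a different effect.

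The closest results concern dense *linear* networks. With Gaussian initialization they train efficiently at width nearly linear in the depth (Du and Hu, 2019), and very slowly at much smaller width (Shamir, 2019; Hu et al., 2020). In nonlinear networks, the ratio of depth to width controls fluctuations at initialization (Hanin and Rolnick, 2018; Hanin and Nica, 2020; Li et al., 2022). The standard convergence proofs need far more width, such as $L^{12}$ for ReLU networks (Allen-Zhu et al., 2019; Zou and Gu, 2019). A sparse network that wide costs as much as a dense network that is already much wider than it is deep.

Our goal is to separate the effect of width from that of the parameter count. We first show that narrow layers stall gradient descent, for every mask. We then show that random-walk networks train and generalize like the infinitely wide dense network at width *linear* in the depth and *constant* average fan-in. Together, the results determine how many weights a deep network needs, up to logarithms: $L^2$ for the best mask and $L^3$ for fully-connected layers. They also show that a larger path kernel trace can come with much slower convergence.

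To our knowledge, training at width linear in the depth is new even for dense nonlinear networks of this kind. The proof does not control the network in a ball around its initial weights. It shows that gradient descent cannot concentrate the Gaussian measure much, so events that are rare at initialization stay rare during training.

## 2. Background

### 2.1 Sparse networks and training

A network has $d$ inputs in layer $0$, hidden layers $1,\dots,L$, and one output unit $o$ in layer $L+1$. Each non-input unit $v$ has a probability distribution $Q(v,\cdot)$ on the previous layer. The *mask* is the set of pairs with $Q(v,u)>0$. We delete units with no path to the output. We then write $m$ for the number of connections and $N_\ell$ for the width of layer $\ell$.

The weights are $w_{vu}=\sqrt{Q(v,u)}\,\theta_{vu}$. The parameters $\theta_{vu}$ are drawn independently from $\mathcal N(0,1)$ after the mask is chosen. When $Q(v,\cdot)$ is uniform on its support, this is the neuron-wise sparse initialization of Evci et al. (2022). For $x\in[-1,1]^d$, input units take the values $h_u=x_u$, and

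$$z_v=\sum_u w_{vu}h_u,\qquad h_v=\phi(z_v),\qquad f(x;\theta)=z_o,\qquad \phi(z)=z+\frac{\psi(z)}{\sqrt L}.$$

Here $\psi$ is smooth and even, $\psi(0)=0$, and its derivatives of orders one to five are bounded. For example, $\psi=\log\cosh$ gives a smoothed leaky ReLU. Scaling the nonlinearity with depth is the established way to keep the kernel of a very deep network from degenerating (Zhang et al., 2022; Li et al., 2022). Throughout, $C$ denotes constants that depend only on $\psi$.

Let $\nu$ be the empirical distribution of $n$ examples $(x_i,y_i)$. All layers are trained by gradient descent with step size $0<\eta\le1$:

$$\mathcal L(\theta)=\tfrac12\int (f(x;\theta)-y)^2\,d\nu,\qquad \theta_{j+1}=\theta_j-\frac{\eta}{L}\nabla\mathcal L(\theta_j).$$

We write $f_j=f(\cdot\,;\theta_j)$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

### 2.2 Neural Tangent Kernel

The normalized Neural Tangent Kernel (NTK) is $\Theta_\theta(x,x')=\langle\nabla f(x),\nabla f(x')\rangle/L$. For the infinitely wide dense network it equals $\Theta^\infty=\Theta^{L+1}$ (Jacot et al., 2018). Here $\Sigma^1=\langle x,x'\rangle/d$, $\Theta^1=\Sigma^1/L$, and

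$$\Sigma^{\ell+1}=\Sigma^\ell+\frac{\mathbb E\,\psi(g)\psi(g')}{L},\qquad 
\Theta^{\ell+1}=\Big(1+\frac{\mathbb E\,\psi'(g)\psi'(g')}{L}\Big)\Theta^\ell+\frac{\Sigma^{\ell+1}}{L}. \tag{1}$$

The pair $(g,g')$ is centered Gaussian, with covariance given by $\Sigma^\ell$ on $\{x,x'\}$. The kernel $\Theta^\infty$ is positive semidefinite and bounded by $C$. Our benchmark is training with this kernel from the same initial function:

$$\bar f_0=f_0,\qquad \bar f_{j+1}(x)=\bar f_j(x)-\eta\int\Theta^\infty(x,x')\,(\bar f_j(x')-y')\,d\nu(x',y'). \tag{2}$$

### 2.3 Path kernel trace

Let $\pi_p$ be the product of the weights on an input-output path $p$. The path kernel trace of Gebhart et al. (2021) is $\sum_p\sum_{e\in p}(\pi_p/w_e)^2$. It depends on the magnitudes of the weights and not on their signs.

## 3. Narrow networks train slowly

In this section the mask is arbitrary, and it may even depend on the training data. Define

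$$H=\sum_{\ell=1}^L\frac1{N_\ell}.$$

**Theorem 1:** *There is an absolute constant $c_0>0$ with the following property. Fix a network, $n$ examples with $|y_i|\le Y$ where $Y\ge1$, a further input $x$, and $\delta\in(0,1)$. Put $\Lambda=(CmnY/\delta)^C$. With probability at least $1-\delta$,*

$$|f_j|\le\Lambda e^{-c_0H}\quad\text{at } x \text{ and at every training input, whenever }\ \eta j\le e^{c_0H}/\Lambda .$$

The proof is in Appendix A.1. Each layer preserves the mean square of a signal, but a layer of width $N_\ell$ multiplies it by a random factor of variance at least about $1/N_\ell$. A long product of such factors is typically tiny. This remains true near the initial weights, so the gradient is too small to move the network away.

### 3.1 Effect of the parameter budget

Every hidden unit has an incoming connection, so $\sum_{\ell=1}^L N_\ell\le m$. If consecutive layers are fully connected, then also $\sum_{\ell=2}^L N_{\ell-1}N_\ell\le m$. Moreover, $H\ge\sum_{\ell=2}^L(N_{\ell-1}N_\ell)^{-1/2}$. Convexity now gives

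$$H\ge\frac{L^2}{m}\ \text{ for every mask},\qquad H\ge\frac{(L-1)^{3/2}}{\sqrt m}\ \text{ for fully-connected layers of any widths}. \tag{3}$$

**Summary:** No mask with far fewer than $L^2$ weights trains efficiently. Neither does any fully-connected network with far fewer than $L^3$ weights. The next section shows that both thresholds are attained.

## 4. Training PHEW networks

Start from $N$ units in each hidden layer, and take $W=kN$ independent walks. Each walk visits an independent uniform unit in each of the layers $0,\dots,L$ and ends at $o$. Keep the visited units and connections. Let $Q(v,u)$ be the fraction of the walks through $v$ that arrive from $u$. We call the result $\mathrm{PHEW}(N,k)$. It has at most $kN(L+1)$ weights.

This is PHEW with unbiased walks and re-drawn weights. Patil and Dovrolis (2021) tested each of these two changes and found similar accuracy.

**Theorem 2:** *There are $c\in(0,1/20)$ and $\eta_0>0$, depending only on $\psi$, with the following property. Let*

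$$\eta\le\eta_0,\qquad k\ge\eta^{-2},\qquad N\ge\eta^{-2}L .$$

*Fix any training set with $|y_i|\le\eta^{-c}$ and any test distribution $\nu'$ on $[-1,1]^d$. With probability at least $1-\exp(-\eta^{-c})$, gradient descent on $\mathrm{PHEW}(N,k)$ satisfies*

$$\max\big(\|f_j-\bar f_j\|_\nu,\ \|f_j-\bar f_j\|_{\nu'}\big)\le\sqrt\eta\qquad\text{for all } j\le\eta^{-1-c}.$$

*The same holds for the fully-connected network of width $N$ with uniform $Q$.*

No condition involves the input dimension or the number of examples. The depth enters only through $N/L$.

### 4.1 Main ideas of the proof

**Conservation along walks:** Every walk that enters a hidden unit also leaves it. As a result, second moments averaged over the walks evolve from layer to layer as martingales, up to a drift of order $1/L$. Their total fluctuation has order $\sqrt{L/N}$. This controls the NTK at initialization (Appendices A.2 and A.3).

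**Rare events stay rare:** We show that a gradient step is injective on a set of nearly full measure, and that it increases Gaussian density only slightly there. Bad parameters have probability about $e^{-p}$ at initialization. For a fixed training time and label size, training multiplies this probability by only $e^{O(\sqrt p)}$. The NTK therefore stays close to $\Theta^\infty$ (Appendix A.4).

The tools for the second step come from analysis on Gaussian space. They are nonlinear changes of variables (Ramer, 1974; Cruzeiro, 1983) and dimension-free Lipschitz estimates (Ambrosio et al., 2018).

## 5. Comparison at equal numbers of parameters

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta^\infty$. We scale the labels up by a factor $Y$ and predict $f_j/Y$. As in Arora et al. (2019), this makes the random initial function negligible.

**Theorem 3:** *For $B\ge1$ and $0<\varepsilon<1/2$ there is an integer $k\le(CB/\varepsilon)^C$ such that the following holds for all $L\ge2$, $d$ and $\nu'$. Let $|f^*|\le1$ and $\|f^*\|_{\mathcal H}\le B$. Put $\eta=k^{-1/2}$, $Y=\eta^{-c}$ and $J=\lfloor\eta^{-1-c}\rfloor\le k$. Train on $k$ independent inputs from $\nu'$, labeled by $Yf^*$.*

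*(a) $\mathrm{PHEW}(kL,k)$ has at most $k^2L(L+1)$ weights, and $\|f_J/Y-f^*\|_{\nu'}\le\varepsilon$ with probability at least $1-\varepsilon$. The same error bound holds for the fully-connected network of width $kL$.*

*(b) Take any network with $m$ weights and a fresh input $x\sim\nu'$. With probability at least $1-\varepsilon$, we have $|f_j(x)|\le\varepsilon$ for all $1\le j\le e^{c_0H}/(km)^C$.*

The proof is in Appendix A.5. Fix $B$, $\varepsilon$ and $d$, and take a target with values $\pm1$. Theorem 3 and (3) give the following comparison.

| Architecture | Weights sufficient for $O(1)$ steps | Weights necessary for $\mathrm{poly}(L)$ steps | Steps at PHEW's budget |
|---|---|---|---|
| Best mask | $O(L^2)$, by PHEW | $\Omega(L^2/\log L)$ | $O(1)$ |
| Fully-connected | $O(L^3)$ | $\Omega(L^3/\log^2L)$ | $e^{\Omega(\sqrt L)}$ |

**Nonlinear targets:** Each layer is close to linear, but the network is not. For $\psi=\log\cosh$, every function on $\{\pm1\}^d$ has $\mathcal H$-norm bounded independently of $L\ge\max(d,2)$ (Appendix A.6). The comparison therefore applies to every fixed Boolean function.

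**Path kernel trace:** The fully-connected network of width $k\sqrt L$ has the same budget between hidden layers as $\mathrm{PHEW}(kL,k)$. Its path kernel trace is at least $kL^{3/2}/2$ with probability $1-O(1/k)$. The expected trace of the PHEW network is at most $(2k+1)L$ (Appendix A.6). So the network with the much larger trace is the one that stalls. The trace cannot see cancellation between paths of opposite sign.

## 6. Conclusion

We proved that width can decide whether a deep network learns, even at a fixed number of parameters. Random walks produce, without data, a network whose size is optimal up to a logarithm and which trains like the infinitely wide dense network.

The results have limits, which suggest four questions.

1. Our activation is smooth and scaled with the depth. What happens for the exact leaky ReLU, or for the plain ReLU?
2. We draw the weights after choosing the mask. Do the theorems extend to weight-biased walks and to SynFlow when the original weights are kept and rescaled?
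3. Theorem 1 concerns plain gradient descent from variance-preserving Gaussian weights. How much of the separation survives normalization layers, tuned gains, orthogonal weights or adaptive steps?
4. Can the logarithmic gaps be closed?

## Appendix A. Proofs

We write $\alpha=L^{-1/2}$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$.

### A.1 Narrow networks

The first lemma uses the fractional moment method from directed polymers (Comets et al., 2003). The second is a nonlinear version of the perturbation argument of Hu et al. (2020).

Fix an input. Let $w^\ell$, $z^\ell$ and $h^\ell$ be the weight matrix, pre-activations and activations of layer $\ell$. Let $D_\ell=\operatorname{diag}\phi'(z^\ell)$. For $0\le a\le b\le L$ put

$$J_{a,b}=D_bw^b\cdots D_{a+1}w^{a+1},\qquad J_{a,a}=I .$$

The quantity $\mathbb E\sqrt{\chi^2_r/r}$ is less than $1$ for each $r$, and it equals $1-1/(4r)+O(r^{-2})$. It is therefore at most $e^{-c_0/r}$ for an absolute constant $c_0\in(0,1]$. Put $\omega_b=\exp(-c_0\sum_{\ell=1}^b1/N_\ell)$, and note that $\omega_{\ell-1}\le e\,\omega_\ell$.

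**Lemma 1:** *For all units $u$ in layer $a$ and $v$ in layer $b$, we have $\mathbb E|h_v|\le C\omega_b$ and $\mathbb E|J_{a,b}(v,u)|\le C\omega_b/\omega_a$.*

**Proof:** Both $h^\ell$ and the $u$-th column of $J_{a,\ell}$ obey a recursion

$$t^\ell_i=(1+\alpha\chi(z^\ell_i))\,(w^\ell t^{\ell-1})_i$$

with $\chi$ odd and bounded. In the first case $\chi(z)=\psi(z)/z$, and in the second $\chi=\psi'$.

Let $\mu_b$ be the point mass at $v$, let $\mu_{\ell-1}=\mu_\ell Q$, and put $s_\ell=\sum_i\mu_\ell(i)(t^\ell_i)^2$. The initial value of $s_\ell$ is at most $1$, and $s_b=(t^b_v)^2$.

Condition on the layers before $\ell$, and let $V=\sum_i\mu_\ell(i)(w^\ell t^{\ell-1})_i^2$. Replacing $w^\ell$ by $-w^\ell$ preserves its law and the value of $V$, and it flips every $\chi(z_i^\ell)$. The average of the two values of $s_\ell$ is thus at most $(1+C/L)V$. By concavity, $\mathbb E\sqrt{s_\ell}\le(1+C/L)\,\mathbb E\sqrt V$.

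Next, $V=s_{\ell-1}\sum_i\lambda_ig_i^2$, where the $g_i$ are independent standard Gaussians and $\lambda$ is a probability vector on $N_\ell$ points. The map $\lambda\mapsto\mathbb E(\sum_i\lambda_ig_i^2)^{1/2}$ is concave and symmetric, so it is largest at the uniform vector. Hence

$$\mathbb E\sqrt{s_\ell}\le(1+C/L)\,e^{-c_0/N_\ell}\sqrt{s_{\ell-1}}.$$

Iterating proves the lemma. ∎

**Lemma 2:** *Let $K\ge CL$ for a large enough $C$. Suppose that $|h^b|\le K\omega_b$, $\|J_{a,b}\|\le K\omega_b/\omega_a$ and $\|w^\ell\|\le K$ for all $a\le b\le L$ and $\ell\le L+1$. Then at all weights $\tilde w$ with $|\tilde w-w|\le K^{-9}$,*

$$|f|\le4K^2\omega_L,\qquad|\nabla_wf|\le K^4\omega_L .$$

**Proof:** Tildes denote quantities evaluated at $\tilde w$. We show by induction on $b$ that $|\tilde h^b-h^b|\le K^{-5}\omega_b$. Suppose this holds below $b$. For $\ell\le b$ we then have $|\tilde z^\ell-z^\ell|\le3K^{-4}\omega_{\ell-1}$. Taylor's theorem gives

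$$\tilde h^\ell-h^\ell=D_\ell w^\ell(\tilde h^{\ell-1}-h^{\ell-1})+e^\ell,$$

where

$$|e^\ell|\le CK^{-9}|\tilde h^{\ell-1}|+C|\tilde z^\ell-z^\ell|^2\le CK^{-8}\omega_\ell .$$

Hence $|\tilde h^b-h^b|=|\sum_{\ell\le b}J_{\ell,b}e^\ell|\le CLK^{-7}\omega_b\le K^{-5}\omega_b$, which completes the induction.

It follows that $|\tilde h^b|\le2K\omega_b$ and $\|\tilde D_\ell\tilde w^\ell-D_\ell w^\ell\|\le CK^{-3}$. The identity

$$\tilde J_{a,b}=J_{a,b}+\sum_{a<\ell\le b}J_{\ell,b}\,(\tilde D_\ell\tilde w^\ell-D_\ell w^\ell)\,\tilde J_{a,\ell-1}$$

and induction on $b$ then give $\|\tilde J_{a,b}\|\le(K+CL/K)\,\omega_b/\omega_a\le2K\omega_b/\omega_a$.

Finally, $|f|\le\|\tilde w^{L+1}\|\,|\tilde h^L|\le4K^2\omega_L$. The gradient in a layer $\ell\le L$ has norm at most

$$\|\tilde w^{L+1}\|\,\|\tilde J_{\ell,L}\|\,\|\tilde D_\ell\|\,|\tilde h^{\ell-1}|\le CK^3\omega_L.$$

The gradient in the last layer is $\tilde h^L$. Summing over the layers finishes the proof. ∎

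**Proof of Theorem 1:** The network has at most $m+1$ units, and $L\le m$. Apply Markov's inequality to Lemma 1 and to $\mathbb E|w^\ell|^2\le m$, and take a union bound. With probability at least $1-\delta$, the hypotheses of Lemma 2 hold at all $n+1$ inputs with $K=(Cmn/\delta)^C$.

A step changes $w_{vu}$ by $-\eta L^{-1}Q(v,u)\,\partial\mathcal L/\partial w_{vu}$. Inside the ball of Lemma 2, its length is therefore at most $\eta(Y+4K^2)K^4\omega_L\le5\eta YK^6\omega_L$. The iterates stay in the ball while $\eta j\le(5YK^{15}\omega_L)^{-1}$. Since $\omega_L=e^{-c_0H}$, the theorem follows. ∎

### A.2 PHEW and averaging over walks

Let $\beta=k^{-1/2}+(L/N)^{1/2}$. Let $k_v$ be the number of walks through $v$, and put $\mu(v)=k_v/W$. Put $\rho_v=N\mu(v)=k_v/k$ for hidden units and $\rho_v=0$ for inputs.

Attach independent standard Gaussians $\theta_{vu},\xi_{vu},\zeta_{vu}$ to every possible connection. Let $\mathcal F_\ell$ be generated by the walks up to layer $\ell$ and by the Gaussians entering the layers before $\ell$.

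A *field* $P$ on layer $\ell$ assigns to each visited unit $v$ a number determined by $\mathcal F_\ell$ and the Gaussians entering $v$. Write

$$\langle P\rangle=\sum_v\mu(v)P_v,\qquad(QP)_v=\sum_uQ(v,u)P_u,\qquad\|P\|_{\ell,q}^q=\mathbb E\sum_v\mu(v)(1+\rho_v)^q|P_v|^q .$$

Counting walks gives the exact identity

$$\langle QP\rangle=\langle P\rangle. \tag{4}$$

We use Burkholder's (1988) inequality. For martingale differences $d_i$ and $q\ge2$, it states that $\|\sum d_i\|_q\le q\,\|(\sum d_i^2)^{1/2}\|_q$.

**Lemma 3:** *Let $q\ge2$, $k\ge q^2$ and $1\le\ell\le L$.*

*(a) For a field $P$ on layer $\ell-1$,*

$$\|QP-\langle P\rangle\|_{\ell,q}\le Cq\beta\,\|P\|_{\ell-1,q},\qquad\|\langle P\rangle\|_{\ell,q}\le C\|\langle P\rangle\|_q\le C\|P\|_{\ell-1,q}.$$

*(b) For fields $P^1,\dots,P^L$ on the hidden layers,*

$$\Big\|\max_{b\le L}\Big|\sum_{\ell\le b}\big\langle P^\ell-\mathbb E[P^\ell\mid\mathcal F_\ell]\big\rangle\Big|\Big\|_q\le4q\beta\max_\ell\|P^\ell\|_{\ell,q}.$$

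**Proof:** (a) Condition on the earlier layers and on $k_v=D\ge1$. The walks through $v$ then form a uniform $D$-subset of all walks. The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Burkholder's inequality therefore gives

$$\mathbb E|(QP)_v-\langle P\rangle|^q\le(2q/\sqrt D)^q\,\langle|P|^q\rangle .$$

Under the weights $\mu$, the load $k_v$ has the law of $D=1+\mathrm{Bin}(W-1,1/N)$, independently of the earlier layers. Since $(D/k)^q\le e^{qD/k}$ and $q\le k$, we have $\|D\|_q\le Ck$. The Chernoff bound gives $\mathbb P(D<k/4)\le e^{-k/16}$, so

$$\|D^{-1/2}\|_q\le2k^{-1/2}+e^{-k/(16q)}\le Ck^{-1/2}.$$

Thus $\|(1+D/k)D^{-1/2}\|_q\le Ck^{-1/2}$ and $\|1+D/k\|_q\le C$. These bounds, with Jensen's inequality, give (a).

(b) Write $\hat P^\ell=P^\ell-\mathbb E[P^\ell\mid\mathcal F_\ell]$. Ordered by layer and then by unit, the terms $\mu(v)\hat P^\ell_v$ are martingale differences. In each layer,

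$$\Big\|\sum_v\mu(v)^2(\hat P^\ell_v)^2\Big\|_{q/2}=\frac1N\big\|\langle\rho\,(\hat P^\ell)^2\rangle\big\|_{q/2}\le\frac4N\|P^\ell\|_{\ell,q}^2 .$$

Now apply the inequalities of Burkholder and Doob. ∎

For the fully-connected network, take $\mu$ uniform and $\beta=\sqrt{L/N}$. Then $QP=\langle P\rangle$, and $\rho_v=1$ on hidden units. So (4) and Lemma 3 still hold, and everything below applies to that network too.

### A.3 PHEW at initialization

Let $\mathcal A=\Delta-\theta\cdot\nabla$ be the Ornstein–Uhlenbeck operator. We describe the network and the derivatives we need as a single network with vector-valued units.

Fix inputs $x$ and $x'$. Primes on unit variables refer to $x'$. Put $\tau_v=\alpha\langle\nabla z_v,\xi\rangle$. Each non-input unit has a pre-activation vector $Z=(z,z',\tau,\tau',\kappa)$. Each hidden unit has the activation vector $X=Z+\alpha\Psi(Z)$, where

$$\Psi(Z)=\big(\psi(z),\ \psi(z'),\ \psi'(z)\tau,\ \psi'(z')\tau',\ \psi'(z)\kappa+\psi''(z)\tau^2\big).$$

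Input units have $X_u=(x_u,x_u',0,0,0)$. The last coordinate is defined by the second of the recursions

$$\tau_v=\sum_u\sqrt{Q(v,u)}\,(\theta_{vu}X^\tau_u+\alpha\xi_{vu}h_u),\qquad
\kappa_v=\sum_u\sqrt{Q(v,u)}\,\theta_{vu}\,(X^\kappa_u-h_u/L).$$

We have $\mathcal A(\theta_{vu}h_u)=\theta_{vu}(\mathcal Ah_u-h_u)$ and $\mathcal A\phi(z)=\phi'(z)\mathcal Az+\phi''(z)|\nabla z|^2$. Also $\mathbb E_\xi\tau^2=|\nabla z|^2/L$. Induction on the layer therefore gives

$$\mathbb E_\xi\,\kappa_v=\mathcal Az_v/L. \tag{5}$$

Now append to $Z$ and $X$ their derivatives $\dot Z$ and $\dot X$ with respect to $\theta$, in the direction $\alpha\zeta$. Append $D\Psi(Z)\dot Z$ to $\Psi$. We keep the names $Z,X,\Psi$ for these ten-dimensional objects. They satisfy

$$Z_v=\sum_u\sqrt{Q(v,u)}\,\Big(\theta_{vu}\big(I+\tfrac1LA_0\big)+\alpha\xi_{vu}A_1+\alpha\zeta_{vu}A_2\Big)X_u,\qquad X_v=Z_v+\alpha\Psi(Z_v).$$

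The following three facts can be read from the formulas.

1. The matrices $A_0,A_1,A_2$ are deterministic, bounded and strictly lower triangular.
2. The map $\Psi$ is even, and $|\Psi^i(Z)|\le C|Z^i|+C(1+\sum_{j<i}|Z^j|)^3$ for each coordinate $i$. The second derivatives of $\Psi\Psi^\top$ are bounded by $C(1+|Z|)^6$.
3. The map that flips the signs of $\tau,\tau',\dot\tau,\dot\tau'$ commutes with $\Psi$, $A_0$ and $A_2$. It anticommutes with $A_1$.

Let $M_v=\sum_uQ(v,u)X_uX_u^\top$. Given $\mathcal F_\ell$, the vectors $Z_v$ of layer $\ell$ are independent centered Gaussians with covariances $\mathcal T(M_v)$, where

$$\mathcal T(M)=(I+\tfrac1LA_0)M(I+\tfrac1LA_0)^\top+\tfrac1L\big(A_1MA_1^\top+A_2MA_2^\top\big).$$

Because $\Psi$ is even, the cross terms $\mathbb E[Z\Psi(Z)^\top]$ vanish. Hence

$$\mathbb E[X_vX_v^\top\mid\mathcal F_\ell]=M_v+\frac{F(M_v)}L,\qquad F(M)=L(\mathcal T(M)-M)+\mathbb E_{Z\sim\mathcal N(0,\mathcal T(M))}\Psi\Psi^\top. \tag{6}$$

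The derivative of a Gaussian expectation with respect to the covariance is half the expected Hessian. So, for positive semidefinite $M$ and $M'$,

$$|F(M)-F(M')|\le C(1+|M|+|M'|)^3\,|M-M'|. \tag{7}$$

**Lemma 4:** *If $q\ge2$ and $Cq^2\beta\le1$ for a large enough $C$, then $\||X|^2\|_{\ell,q}\le(Cq)^C$ for $0\le\ell\le L$.*

**Proof:** We use induction on the coordinate $i$. Put $P_v=(X_v^i)^2$ and $\sigma_v=(1+\sum_{j<i}M_v^{jj})^3$. The induction hypothesis at exponent $3q$ and Lemma 3(a) give $\|\sigma\|_{\ell,q}\le(Cq)^C$.

Facts 1 and 2, equation (6) and Gaussian moment bounds give

$$\mathbb E[P_v\mid\mathcal F_\ell]\le(1+\tfrac CL)(QP)_v+\tfrac CL\sigma_v,\qquad
\mathbb E[P_v^q\mid\mathcal F_\ell]^{1/q}\le Cq\,(QP)_v+Cq^3\sigma_v. \tag{8}$$

Let $s_\ell$ be the value of $\langle P\rangle$ in layer $\ell$. Let $b=\max_\ell\|P\|_{\ell,q}$, which is finite. Average the first inequality in (8) using (4), sum over the layers, and apply Lemma 3(b). This gives

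$$\|s_\ell\|_q\le(Cq)^C+4q\beta b+\frac CL\sum_{r<\ell}\|s_r\|_q .$$

Gronwall's inequality yields $\|s_\ell\|_q\le(Cq)^C+Cq\beta b$. The second inequality in (8) and Lemma 3(a) then give $b\le(Cq)^C+Cq^2\beta b$. The last term is at most $b/2$ and can be absorbed. There are only ten coordinates, so all constants remain bounded. ∎

**Lemma 5:** *If $p\ge2$ and $(Cp)^C\beta\le1$ for a large enough $C$, then for all $x$ and $x'$,*

$$\|\Theta_\theta(x,x')-\Theta^\infty(x,x')\|_p\le(Cp)^C\beta,\qquad \|f(x)\|_p+\|\mathcal Af(x)/L\|_p\le C\sqrt p,$$

$$\big\||\nabla^2f(x)|/L\big\|_p+\big\||\nabla\mathcal Af(x)|/L^{3/2}\big\|_p\le(Cp)^C .$$

**Proof:** *Layer covariances.* Let $S_\ell=\langle XX^\top\rangle$ in layer $\ell$. Define $\bar S_0=\mathbb ES_0$ and $\bar S_\ell=\bar S_{\ell-1}+F(\bar S_{\ell-1})/L$. These matrices are positive semidefinite, and their diagonal entries obey the first inequality in (8). Induction on the coordinate therefore gives $|\bar S_\ell|\le C$.

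By (4) and (6),

$$S_\ell=\bar S_0+\frac1L\sum_{r<\ell}F(S_r)+E_\ell ,$$

where $E_\ell$ is the sum of three terms:

- the difference $S_0-\bar S_0$, which is an average of $W$ independent bounded centered matrices, or zero in the fully-connected case;
- the martingale of Lemma 3(b) for the entries of $XX^\top$;
- the sum over layers $r\le\ell$ of $\frac1L\langle F(M)-F(S_{r-1})\rangle$.

We bound the first term by Burkholder's inequality and the second by Lemmas 3(b) and 4. For the third we use (7), Hölder's inequality, and Lemmas 3(a) and 4. With $E^*=\max_\ell|E_\ell|$, the result is $\|E^*\|_{2p}\le(Cp)^C\beta$.

If $E^*$ is below a small constant, then (7) and Gronwall's inequality give $|S_\ell-\bar S_\ell|\le CE^*\le1$ for every $\ell$. Otherwise $1\le CE^*$. In both cases $|S_L-\bar S_L|\le C(1+|S_L|)E^*$. By Hölder's inequality and Lemma 4,

$$\big\||S_L-\bar S_L|\big\|_p\le(Cp)^C\beta,\qquad\text{and hence}\qquad\big\||S_L|\big\|_p\le C. \tag{9}$$

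*The deterministic covariances.* By Fact 3, every $\bar S_\ell$ and $\mathcal T(\bar S_\ell)$ is invariant under the sign flip. The entries that pair $(\tau,\tau')$ with $(z,z',\dot z,\dot z')$ therefore vanish. Under $\mathcal N(0,\mathcal T(\bar S_\ell))$ these two groups are independent.

It follows that the $(z,z')$ and $(\tau,\tau')$ blocks of $\mathcal T(\bar S_{\ell-1})$ obey recursion (1). They equal $\Sigma^\ell$ and $\Theta^\ell$ on $\{x,x'\}$. In particular, $\mathcal T(\bar S_L)^{\tau\tau'}=\Theta^\infty(x,x')$.

*The kernel.* Let $\vartheta$ be the vector of parameters entering the output. Then

$$\Theta_\theta(x,x')=\frac{S_L^{zz'}}{L}+\vartheta^\top\Gamma\vartheta,\qquad \Gamma_{uv}=\frac{\sqrt{\mu(u)\mu(v)}}L\,\langle\nabla h_u,\nabla h_v'\rangle .$$

The mean of this expression over $\vartheta$ is $\mathbb E_{\xi,\zeta}\,\mathcal T(S_L)^{\tau\tau'}$. Representing one copy of $\Gamma$ through $\xi$ and another through $\zeta$ gives

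$$|\Gamma|^2=\mathbb E_{\xi,\zeta}\big[S_L^{\tau\dot z}\,S_L^{\tau'\dot z'}\big]\le\mathbb E_{\xi,\zeta}|S_L-\bar S_L|^2 .$$

By Gaussian hypercontractivity, $\vartheta^\top\Gamma\vartheta-\operatorname{tr}\Gamma$ has conditional $L^p$ norm at most $\sqrt2\,p\,|\Gamma|$. The first claim now follows from (9).

*The remaining bounds.* Given $\mathcal F_{L+1}$, the output vector $Z_o$ is Gaussian with covariance $\mathcal T(S_L)$. By (9), $\||Z_o|\|_p\le C\sqrt p$. Apply Jensen's inequality, using $f=z_o$, equation (5), and

$$\frac{|\nabla^2f|^2}{L^2}=\mathbb E_{\xi,\zeta}\,\dot\tau_o^2,\qquad\frac{|\nabla\mathcal Af|^2}{L^3}=\mathbb E_\zeta(\mathbb E_\xi\dot\kappa_o)^2. \qquad∎$$

### A.4 Gradient descent and the Gaussian measure

Let $\gamma$ be the standard Gaussian density, and let $O_t=e^{t\mathcal A}$. Thus $O_tV(\theta)$ is the mean of $V$ under $\mathcal N(e^{-t}\theta,(1-e^{-2t})I)$. For $V\ge0$ put $V^*=\sup_{t\ge0}O_tV$. Stein's (1970) maximal theorem states that $\|V^*\|_q\le2\|V\|_q$ for $q\ge2$, in every dimension.

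The next lemma adapts an argument of Ambrosio et al. (2018).

**Lemma 6:** *Let $G:\mathbb R^m\to\mathbb R^m$ be smooth, and suppose that $G$ and its first two derivatives grow at most polynomially. Put $G_1=((|\nabla G|^2)^*)^{1/2}$ and $G_2=|\mathcal AG|^*$. If $|\theta-\theta'|=s$, then*

$$|G(\theta)-G(\theta')|\le2s\,G_1(\theta)+s^2\big(G_2(\theta)+G_2(\theta')\big).$$

**Proof:** Assume $s>0$ and take $t=s^2$. Since $O_tG-G=\int_0^tO_r\mathcal AG\,dr$, we have $|O_tG-G|\le s^2G_2$.

Let $\theta''$ lie on the segment from $\theta$ to $\theta'$. Consider the likelihood ratio of the Gaussian that defines $O_t$ at $\theta''$ to the one at $\theta$. Its second moment is at most $\exp(s^2/(e^{2t}-1))\le e^{1/2}$. Since $\nabla O_tG=e^{-t}O_t\nabla G$, the Cauchy–Schwarz inequality gives $|\nabla O_tG(\theta'')|\le2G_1(\theta)$. Integrating along the segment proves the lemma. ∎

**Proof of Theorem 2:** Put

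$$T=Y=\eta^{-c},\qquad p=\eta^{-5c},\qquad K=\eta^{-1/10},\qquad R=C\eta^{-c}.$$

Note that $\beta\le2\eta$. We choose $c$ small and then $\eta_0$ small, so that Lemma 5 applies at all exponents used below. Write $r=f-y$ for the residual, and $\pi=\nu+\nu'$ as a measure on inputs.

Lemma 5 at exponent $\eta^{-2c}$, with the inequalities of Minkowski and Markov, gives

$$\mathbb P\big(\|r(\theta_0)\|_\nu>R\big)\le\exp(-\eta^{-2c}). \tag{10}$$

**Step 1: the good set.** Let $G=\nabla\mathcal L/L$ and $U=\||\nabla^2f|\|_\pi/L$. Direct differentiation gives

$$\mathcal A\mathcal L=\int(|\nabla f|^2+r\,\mathcal Af)\,d\nu,\qquad L\nabla G=\int(\nabla f\nabla f^\top+r\nabla^2f)\,d\nu,$$

$$L\,\mathcal AG=\nabla\mathcal A\mathcal L+\nabla\mathcal L=\int\big(2\nabla^2f\,\nabla f+(\mathcal Af+r)\nabla f+r\,\nabla\mathcal Af\big)\,d\nu .$$

Recall that $|\nabla f(x)|^2=L\,\Theta_\theta(x,x)$. Apply Lemma 5, the inequalities of Hölder and Minkowski, and the maximal theorem. Each of $\sqrt L|G|$, $G_1$, $G_2/\sqrt L$ and $U$ then has $L^p$ norm at most $(Cp)^CY\le K/e$.

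For a given mask, let $\mathcal G_1$ be the set of $\theta$ that satisfy

$$|G|\le K/\sqrt L,\qquad G_1\le K,\qquad G_2\le K\sqrt L,$$

$$\int\Theta_\theta(x,x)\,d\nu\le C_1,\qquad\|\mathcal Af/L\|_\nu\le C_1\sqrt p,\qquad\|\Theta_\theta-\Theta^\infty\|_{\pi\otimes\nu}\le K\eta .$$

Here $C_1$ is a large constant. Each threshold is at least $e$ times the corresponding $L^p$ norm, so $\mathbb P(\theta_0\notin\mathcal G_1)\le6e^{-p}$.

Let $\mathcal G_2=\mathcal G_1\cap\{\|r\|_\nu\le2R\}$. On $\mathcal G_2$ we have $\mathcal A\mathcal L/L\le\lambda-1$, where

$$\lambda=1+C_1+2RC_1\sqrt p\le C\eta^{-3.5c}.$$

**Step 2: one step barely concentrates the measure.** For $s\in[0,1]$ let $\Phi_s(\theta)=\theta-s\eta G(\theta)$. Gradient descent iterates $\Phi_1$.

Suppose that $\theta,\theta'\in\mathcal G_2$ have the same image under $\Phi_s$, and let $\varrho=|\theta-\theta'|$. Then $\varrho\le\eta|G(\theta)-G(\theta')|\le2\eta K/\sqrt L$. By Lemma 6,

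$$\varrho\le\eta\,(2\varrho K+2\varrho^2K\sqrt L)\le(2\eta K+4\eta^2K^2)\,\varrho .$$

The last factor is less than $1$, so $\varrho=0$. Thus $\Phi_s$ is injective on $\mathcal G_2$.

On $\mathcal G_2$ the symmetric matrix $\nabla G$ satisfies $|\nabla G|\le G_1\le K$. For $|t|\le1/2$ we have $\log(1-t)\ge-t-t^2$. Since $\operatorname{div}G-\theta\cdot G=\mathcal A\mathcal L/L$, it follows that

$$\log\frac{\gamma(\Phi_s\theta)\det D\Phi_s(\theta)}{\gamma(\theta)}\ge-s\eta\,\frac{\mathcal A\mathcal L}L-\frac{\eta^2|G|^2}2-\eta^2|\nabla G|^2\ge-\eta\lambda .$$

By injectivity and a change of variables, every $V\ge0$ satisfies

$$\int_{\mathcal G_2}V(\Phi_s\theta)\,\gamma(\theta)\,d\theta\le e^{\eta\lambda}\int V(\theta)\,\gamma(\theta)\,d\theta. \tag{11}$$

This holds for each mask, so we may also average it over the mask.

Let $\mathcal G_3$ be the set of $\theta\in\mathcal G_2$ with $\int_0^1U(\Phi_s\theta)\,ds\le2K$. Apply (11) to $V=(U-K)_+/K\le(U/K)^p$. Since $\eta\lambda\le1$, this gives $\mathbb P(\theta_0\in\mathcal G_2\setminus\mathcal G_3)\le e^{1-p}$. The set $\mathcal B=\mathcal G_1^c\cup(\mathcal G_2\setminus\mathcal G_3)$ therefore has probability at most $9e^{-p}$ at initialization.

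**Step 3: good iterates follow the kernel.** Suppose that $\|r(\theta_0)\|_\nu\le R$, that $j\le T/\eta$, and that $\theta_0,\dots,\theta_{j-1}\in\mathcal G_3$. For $i<j$, Taylor's theorem gives

$$f_{i+1}(x)=f_i(x)-\eta\int\Theta^\infty(x,x')(f_i(x')-y')\,d\nu+e_i(x),$$

where

$$\|e_i\|_\pi\le\eta\cdot K\eta\cdot2R+\eta^2|G(\theta_i)|^2L\int_0^1U(\Phi_s\theta_i)\,ds\le4\eta^2K^3 .$$

The operator $I-\eta\Theta^\infty$ is a contraction on $L^2(\nu)$. Subtracting (2) thus gives $\|f_i-\bar f_i\|_\nu\le4T\eta K^3$ for $i\le j$. Since $|\Theta^\infty|\le C$, summing the same recursion on test inputs gives

$$\max\big(\|f_j-\bar f_j\|_\nu,\ \|f_j-\bar f_j\|_{\nu'}\big)\le(1+CT)\,4T\eta K^3\le\sqrt\eta. \tag{12}$$

The training loss does not increase under (2). Hence $\|r(\theta_j)\|_\nu\le R+1\le2R$, and $\theta_j$ lies in $\mathcal G_3$ or in $\mathcal B$.

**Step 4: all iterates are good.** Outside the event in (10), the first iterate that leaves $\mathcal G_3$ before time $T/\eta$ must lie in $\mathcal B$. Applying (11) $j$ times gives

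$$\mathbb P(\theta_0,\dots,\theta_{j-1}\in\mathcal G_2,\ \theta_j\in\mathcal B)\le9e^{j\eta\lambda-p}.$$

We have $T\lambda\le C\eta^{-4.5c}\le p/2$. The total failure probability is therefore at most

$$\exp(-\eta^{-2c})+9(1+T/\eta)\,e^{-p/2}\le\exp(-\eta^{-c}).$$

On the complementary event, (12) holds for all $j\le T/\eta$. ∎

### A.5 Generalization and the separation

**Proof of Theorem 3:** (a) Recursion (2) is linear, so $\bar f_j=Ya_j+b_j$. Here $a_j$ starts at zero and is trained on the labels $f^*(x_i)$, while $b_j$ starts at $f_0$ and is trained on zero labels.

Let $\hat{\mathcal C}$ and $\mathcal C$ be the empirical and population covariance operators on $\mathcal H$. Then $a_J-f^*=-(I-\eta\hat{\mathcal C})^Jf^*$. This function has $\mathcal H$-norm at most $B$ and squared training norm at most $B^2/(\eta J)$. The kernel is bounded, so $\mathbb E\|\mathcal C-\hat{\mathcal C}\|_{\mathrm{HS}}\le C/\sqrt k$. Hence

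$$\mathbb E\|a_J-f^*\|_{\nu'}^2\le\frac{B^2}{\eta J}+\frac{CB^2}{\sqrt k}\le CB^2\eta^c .$$

The sequence $b_j-f_0$ is gradient descent in $\mathcal H$ on a $C$-smooth loss with initial value $\|f_0\|_\nu^2/2$. Each step lowers this loss by at least $\eta/2$ times the squared norm of the gradient. By the Cauchy–Schwarz inequality, $\|b_J-f_0\|_{\mathcal H}\le\sqrt{\eta J}\,\|f_0\|_\nu$. Lemma 5 then gives

$$\mathbb E\|b_J/Y\|_{\nu'}^2\le C(1+\eta J)/Y^2\le C\eta^c.$$

Thus $\mathbb E\|\bar f_J/Y-f^*\|_{\nu'}^2\le CB^2\eta^c$. Markov's inequality and Theorem 2 prove (a) for a suitable $k\le(CB/\varepsilon)^C$. We also take $k\ge1/\varepsilon$.

(b) Apply Theorem 1 with $n=k$, $\delta=\varepsilon$ and $Y\le k$. Then $\Lambda\le(km)^{C'}$ for a constant $C'$. If $1\le j\le e^{c_0H}/(km)^{C'+1}$, then $\eta j\le e^{c_0H}/\Lambda$ and $\Lambda e^{-c_0H}\le1/k\le\varepsilon$. ∎

### A.6 Nonlinear targets and the path kernel trace

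**Nonlinear targets:** Let $\psi=\log\cosh$, and restrict the inputs to $\{\pm1\}^d$. Then $\Sigma^\ell(x,x)$ lies in $[1,C]$ and does not depend on $x$. The Hermite expansion gives

$$\mathbb E\,\psi(g)\psi(g')=\sum_{i\ge0}\frac{(\mathbb E\psi^{(i)}(g))^2}{i!}\,\Sigma^\ell(x,x')^i .$$

Since $\psi''>0$, the coefficient for $i=2$ is at least a constant $c_2>0$.

By (1), $\Sigma^\ell$ is a power series in $\langle x,x'\rangle/d$ with nonnegative coefficients $a_{\ell,i}$. They satisfy $a_{\ell,1}\ge1$ and $a_{\ell+1,i}\ge a_{\ell,i}+(c_2/L)\,a_{\ell,i-1}$ for $i\ge2$. Hence $a_{\ell,i}\ge\binom{\ell-1}{i-1}(c_2/L)^{i-1}$.

Also by (1), $\Theta^\infty-\frac1L\sum_{\ell=1}^{L+1}\Sigma^\ell$ is positive semidefinite. So $\Theta^\infty$ dominates $c_2^{i-1}i^{-i}(\langle x,x'\rangle/d)^i$ for $1\le i\le L$. The monomials of degrees $1$ to $\max(d,2)$ span all functions on the cube, which proves the claim.

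**Path kernel trace:** Let $\mu(v)$ be the probability that the walk from $o$ with transition matrix $Q$ visits $v$. Given the mask, the expected trace is $\sum_v\mu(v)\deg(v)$, where $\deg(v)$ is the fan-in.

For PHEW, each hidden layer contributes at most $k+1$ in expectation, and the output contributes at most $N$. With $N=kL$, the total is at most $(2k+1)L$. For the fully-connected network of width $N'=k\sqrt L$, taken to be an integer, the total is $d+LN'\ge kL^{3/2}$.

It remains to bound the variance in the fully-connected case. Split the trace according to the layer of the omitted weight. For each part, the ratio of the second moment to the squared mean is at most $\mathbb E\,3^I$. Here $I$ counts the connections shared by two independent uniform paths.

The sharing events in odd layers are independent, and so are those in even layers. Each has probability $1/N'^2$, except in the first and last layers, where it is at most $1/N'$. The Cauchy–Schwarz inequality gives

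$$\mathbb E\,3^I\le\exp\big(8/N'+4L/N'^2\big)=1+O(1/k).$$

By the inequalities of Minkowski and Chebyshev, the trace is at least half its mean with probability $1-O(1/k)$. ∎
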